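# Approximating maximum cliques in strongly regular graphs, and the degenerate case of the trust region technique

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust region technique for the maximum clique problem can degenerate in the presence of multiple eigenvalues, and it degenerates completely on strongly regular graphs. We determine the approximation exponent of the clique problem on strongly regular graphs whose density is bounded away from one. Let $n$ be the number of vertices and $k$ the degree, and fix $\epsilon,\gamma>0$. Approximation within $k^{1/2-\epsilon}$ is NP-hard, even if $k\le n^{2/3}$. The ratio $k^{1/2+\epsilon}$ is attainable in polynomial time if $k\le n^{1-\gamma}$, and the ratio $2\sqrt k$ in time $n^{O(\log n)}$ if $k\le(1-\gamma)n$. The algorithm rests on a new rounding theorem for arbitrary graphs: if the clique number is $\omega$ and the smallest eigenvalue is $-\tau\le-1$, a clique of size at least $\omega^2/(2\tau n)$ can be found in polynomial time.

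We also show that degeneracy can hide a clique whose indicator is a global optimum of the trust region program. We use strongly regular graphs on $q^4$ vertices in which every maximal clique has at least $q$ vertices. Unless NP = ZPP, no polynomial time algorithm distinguishes those attaining the Delsarte bound $\omega=q^2$ from those with $\omega\le q^{1+\epsilon}$.

*Key words:* maximum clique, strongly regular graph, Delsarte bound, Motzkin–Straus theorem, trust region, hardness of approximation

## 1 Introduction

Throughout, $G(V,E)$ is a simple graph on $n$ vertices with adjacency matrix $A$ and clique number $\omega(G)$. We write $I$, $J$ and $\mathbf 1$ for the identity matrix, the all-ones matrix and the all-ones vector, and $\mathbf 1_Q$ for the characteristic vector of $Q\subseteq V$. The notation $X\preceq Y$ means that $Y-X$ is positive semidefinite. An algorithm *approximates within* $R$ if it always returns a clique with at least $\omega(G)/R$ vertices.

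A graph is *strongly regular* with parameters $(n,k,\lambda,\mu)$ if it is $k$-regular, adjacent vertices have $\lambda$ common neighbors, and distinct non-adjacent vertices have $\mu$ common neighbors. A clique $Q\ne V$ is *regular* if every vertex outside $Q$ is non-adjacent to the same number $s\ge1$ of vertices of $Q$. We call $s$ the *defect* of $Q$.

Håstad [17] proved that, unless NP = ZPP, maximum clique cannot be approximated in polynomial time within $n^{1-\epsilon}$ for any $\epsilon>0$. Zuckerman [27] showed that such approximation is NP-hard. The exact problem remains NP-hard on circulants [10] and on other Cayley graphs [14]. For strongly regular graphs there are upper bounds in terms of the parameters [11,15], but we know of no earlier proof of NP-hardness. Every graph is an induced subgraph of a strongly regular graph of polynomial size [19,25], but this fact alone does not control the cliques outside the embedded copy.

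Our interest in these graphs comes from Busygin's algorithm QUALEX-MS [8]. It replaces nonnegativity in the Motzkin–Straus program [23] by a ball constraint and examines the stationary points of the resulting trust region problem. Its theoretical basis is Theorem 8 of [8], by which the indicator of a regular clique is such a point. Busygin singled out degeneracy caused by multiple eigenvalues as the apparent worst case, and suggested developing a special submethod for it. Strongly regular graphs are the extreme instance, because the projected matrix has only two eigenvalues. So we ask what any efficient method can achieve on them.

We show that the threshold is the square root of the degree, as long as the density stays away from one. Fix $\epsilon,\gamma>0$.

- Approximation within $k^{1/2-\epsilon}$ is NP-hard on strongly regular graphs, even if $k\le n^{2/3}$. Approximation within $n^{1/2-\epsilon}$ is NP-hard on strongly regular graphs as well (Corollary 9).
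- On strongly regular graphs with $k\le n^{1-\gamma}$, the ratio $k^{1/2+\epsilon}$ is attainable in polynomial time. If only $k\le(1-\gamma)n$, the ratio $2\sqrt k$ is attainable in time $n^{O(\log n)}$ (Theorem 6).

We then turn to the instances covered by Busygin's theorem. A regular clique $Q$ of defect $s$ can be found in quasi-polynomial time when $|Q|/s$ is bounded (Proposition 2). In general, however, the proposed submethod cannot exist unless NP = ZPP. On a family of strongly regular graphs of density tending to one, no polynomial time algorithm improves the guarantee of an arbitrary maximal clique by a factor $n^\epsilon$. This holds even when the maximum clique is regular and its indicator is a global optimum of the trust region program (Theorem 12).

The main ingredient of the algorithm, Theorem 4, applies to all graphs. It rounds a constant-degree Lasserre relaxation [22] using two independent copies of the solution, an idea from [2]. The closest earlier work is that of Bafna, Hsieh and Kothari [3], who used this idea to find independent sets in one-sided expanders, and its improvement by Buhai, Hua, Steurer and Vári-Kakas [7]. Those results assume an independent set on nearly half of the vertices, or a suitable coloring with boundedly many colors. Theorem 4 needs no such assumption, and its guarantee depends on the unnormalized eigenvalue. The existence of large cliques when the smallest eigenvalue is a small power of the degree in absolute value was proved in [20]. Our hard instances use constructions of the kind introduced by Wallis [26] and Fon-Der-Flaass [13] and generalized by Muzychuk [24]. Random choices in these constructions were exploited earlier by Cameron and Stark [9].

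Section 2 describes the trust region problem on a strongly regular graph. Section 3 proves the rounding theorem, and Section 4 derives the approximation algorithm. Section 5 gives the matching lower bound, and Section 6 treats regular cliques. Section 7 lists what remains open.

## 2 The trust region problem on strongly regular graphs

If a strongly regular graph or its complement is disconnected, the graph is a disjoint union of equal cliques or is complete multipartite. Every maximal clique is then maximum. Otherwise the graph is called *primitive*. In that case $A$ has exactly two eigenvalues on $\mathbf 1^\perp$, namely $\theta>0$ and $-\tau<-1$, and they satisfy [6]

$$\theta-\tau=\lambda-\mu,\qquad \theta\tau=k-\mu,\qquad (k-\theta)(k+\tau)=\mu n. \tag{1}$$

Put $\rho=(k-\theta)/n=\mu/(k+\tau)$. Then $0<\rho\le k/n$ and

$$-\tau I\preceq A\preceq \rho J+\theta I. \tag{2}$$

Since $1-\rho\ge(k-\mu)/k$, we also have

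$$\theta\tau\le k(1-\rho). \tag{3}$$

For unit weights and a target clique size $K$, the program of [8] is

$$\max\ x^TAx\quad\text{s.t.}\quad \mathbf 1^Tx=1,\quad x^Tx\le 1/K. \tag{4}$$

The substitution $x=\mathbf 1/n+\hat x$ turns the objective into $k/n+\hat x^TA\hat x$, which has no linear term. The stationary points on the boundary therefore fill two spheres, one in each eigenspace. The next statement is Delsarte's bound [11] in this language.

**Proposition 1** *Let $Q$ be a clique of size $K$ in a primitive strongly regular graph. Then*

$$K\le\frac{\theta+1}{1-\rho}=1+\frac k\tau. \tag{5}$$

*Equality holds if and only if the indicator $\mathbf 1_Q/K$ is a global optimum of (4). In that case $Q$ is regular with defect $\theta+1$.*

**PROOF.** The optimum of (4) is $k/n+\theta(1/K-1/n)=\rho+\theta/K$. The indicator is feasible and has value $1-1/K$. This gives the inequality and its equality case, and the identity in (5) follows from (1). At equality $\mathbf 1_Q/K-\mathbf 1/n$ is a $\theta$-eigenvector, so $A\mathbf 1_Q=\theta\mathbf 1_Q+\rho K\mathbf 1$. Each outside vertex thus misses $(1-\rho)K=\theta+1$ vertices of $Q$. □

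A clique attaining (5) is a *Delsarte clique*. We record two elementary facts about regular cliques. The second is a standard sampling argument; see, e.g., [4].

**Proposition 2** *Let an arbitrary graph have a regular clique $Q$ of defect $s$. Then every maximal clique has at least $|Q|/s$ vertices. Moreover, $Q$ can be found by a search taking time $n^{O((|Q|/s)\log n)}$.*

**PROOF.** If $P$ is a maximal clique, each vertex of $Q$ lies in $P$ or is non-adjacent to a vertex of $P\setminus Q$. Hence $|Q|\le s|P|$.

Now sample $t=\lceil(|Q|/s)\ln n\rceil$ vertices of $Q$ independently. A given outside vertex is adjacent to all of them with probability $(1-s/|Q|)^t\le1/n$. So for some sample, $Q$ is the intersection of the closed neighborhoods of the sampled vertices. It suffices to enumerate all $t$-tuples. □

For a Delsarte clique, $|Q|/s\le n/(n-k)$. Thus Delsarte cliques are found in quasi-polynomial time when the density is bounded away from one.

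## 3 The Motzkin–Straus program and the smallest eigenvalue

In this section $G$ is arbitrary, and $B=J-I-A$ is the adjacency matrix of its complement. We use the Motzkin–Straus theorem in its constructive form (compare [8, Lemma 2]).

**Lemma 3** *Given a nonzero rational vector $z\ge0$, one can find in polynomial time a clique of size at least $(\mathbf 1^Tz)^2/z^T(B+I)z$.*

**PROOF.** Normalize so that $\mathbf 1^Tz=1$. Then $z^TAz=1-z^T(B+I)z$. Suppose two non-adjacent vertices lie in the support. The form $z^TAz$ changes linearly as mass is moved between them, so all their mass can be put on one of them without decreasing it. After fewer than $n$ such steps the support is a clique $P$, and then $z^TAz=1-z^Tz\le1-1/|P|$. □

To obtain a good vector $z$, fix an integer $K$ and introduce unknowns $y_S$ for $S\subseteq V$, $|S|\le4$. Impose the linear constraints

$$\begin{gathered}
y_\emptyset=1,\qquad y_S=0\ \text{ if $S$ is not a clique},\\
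0\le y_{S\cup\{v\}}\le y_S\quad\text{and}\quad \sum_{u\in V}y_{S\cup\{u\}}=Ky_S\qquad(|S|\le3,\ v\in V).
\end{gathered} \tag{6}$$

We abbreviate $y_{\{i,j\}}$ to $y_{ij}$, and so on, allowing repeated indices. Let $Y=(y_{S\cup T})_{|S|,|T|\le2}$. A clique $Q$ of size $K$ gives a solution with $Y\succeq0$, by setting $y_S=1$ for $S\subseteq Q$ and $y_S=0$ otherwise.

**Algorithm 1 (Rounding)**

**Input:** *a graph $G(V,E)$ with $V\neq\emptyset$.*

**Output:** *a clique.*

1. For each $K=1,\dots,n$ such that (6) is feasible:
   - **1.1.** find a rational solution of (6) maximizing the smallest eigenvalue of $Y$ up to an additive error $\delta$;
   - **1.2.** for all $i,j\in V$ with $y_{ij}>0$, apply Lemma 3 to the vector $z^{ij}=(y_{iju})_{u\in V}$.
2. Return the largest clique found.

Here $\delta$ is a sufficiently small inverse polynomial in $n$. Step 1.1 maximizes a concave function over a rational polytope. The ellipsoid method does this in polynomial time, with (6) satisfied exactly [16].

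The analysis expresses a simple fact: if the smallest eigenvalue is not very negative, then two cliques with a large intersection are almost completely joined to each other.

**Theorem 4** *Let $G$ be any graph on $n$ vertices with $A\succeq-\tau I$, where $\tau\ge1$. Algorithm 1 runs in polynomial time and returns a clique of size at least*

$$\frac{\omega(G)^2}{2\tau n}.$$

**PROOF.** We may assume $\tau\le n$, since otherwise the bound is below one. Consider the iteration $K=\omega(G)$, in which $Y\succeq-\delta I$.

Take two vectors of variables $x,x'$, subject to $x_i^2=x_i$ and $x_i'^2=x_i'$. On polynomials of degree at most 4 in each of $x$ and $x'$, define a linear functional $\mathcal E$ by

$$\mathcal E\Big[\prod_{i\in S}x_i\prod_{j\in T}x'_j\Big]=y_Sy_T .$$

By (6), $\mathcal E$ vanishes on every monomial containing $x_ix_j$ with $B_{ij}=1$. It also vanishes on $(\mathbf 1^Tx-K)g$ whenever $g$ has degree at most 3 in $x$ and at most 4 in $x'$. The same holds with $x$ and $x'$ exchanged.

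Put $p=\sum_ix_ix_i'$ and

$$S_1=\mathcal E[p]=\sum_iy_i^2,\qquad S_2=\mathcal E[p^2]=\sum_{i,j}y_{ij}^2,\qquad S_3=\mathcal E[p^3]=\sum_{i,j,u}y_{iju}^2 .$$

The Cauchy–Schwarz inequality and (6) give the first two of the following bounds. The third follows from $y_{iju}\le y_{ij}$ and (6):

$$S_1\ge K^2/n,\qquad K^2S_1\le nS_2,\qquad S_3\le KS_2. \tag{7}$$

Now consider the vector of polynomials $f$ with entries

$$f_i=2Kx_ix_i'-p\,(x_i+x_i').$$

Since $A+\tau I\succeq0$, the polynomial $f^T(A+\tau I)f$ is a sum of squares of polynomials of degree at most 2 in each of $x$ and $x'$. The sum of the squares of all their coefficients is $n^{O(1)}$. On such polynomials the quadratic form $g\mapsto\mathcal E[g^2]$ has matrix $Y\otimes Y$, and $Y\otimes Y\succeq-\delta(n^2+1)I$. So for a suitable inverse polynomial $\delta$,

$$\mathcal E\big[f^T\big(J-B+(\tau-1)I\big)f\big]\ge-1/n. \tag{8}$$

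We evaluate the three terms. First, $\mathbf 1^Tf=p\,(2K-\mathbf 1^Tx-\mathbf 1^Tx')$, so $\mathcal E[f^TJf]=0$.

Second, let $B_{uv}=1$. Apart from $p^2(x_ux_v'+x_u'x_v)$, every term of $f_uf_v$ contains $x_ux_v$ or $x_u'x_v'$. Hence

$$\mathcal E[f^TBf]=2\,\mathcal E[p^2x^TBx']=2\sum_{i,j}(z^{ij})^TBz^{ij}.$$

Third, $f^Tf=4K^2p-8Kp^2+p^2(\mathbf 1^Tx+\mathbf 1^Tx'+2p)$. By (7),

$$\mathcal E[f^Tf]=4K^2S_1-6KS_2+2S_3\le4K^2S_1\le4nS_2.$$

Substitute these into (8), noting that $1/n\le nS_2$ by (7). We obtain

$$\sum_{i,j}(z^{ij})^TBz^{ij}\le(2\tau-1)nS_2 .$$

Also $\sum_{i,j}(z^{ij})^Tz^{ij}=S_3\le nS_2$ and $\mathbf 1^Tz^{ij}=Ky_{ij}$. Therefore

$$\sum_{i,j}(z^{ij})^T(B+I)z^{ij}\le2\tau nS_2,\qquad \sum_{i,j}(\mathbf 1^Tz^{ij})^2=K^2S_2>0 .$$

If $y_{ij}=0$ then $z^{ij}=0$. So for some pair with $y_{ij}>0$, Lemma 3 yields a clique of size at least $K^2/(2\tau n)$. □

## 4 The approximation algorithm

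Theorem 4 is strongest when the clique occupies a large part of the graph. We therefore first confine the clique to a small vertex set. For this we use the branching procedure of Kleitman and Winston [21], which Alon and Rödl [1] combined with an eigenvalue bound.

**Algorithm 2 (Branching and rounding)**

**Input:** *a graph $G(V,E)$ and a rational number $0<\beta<1$.*

**Output:** *a clique.*

1. Start with a list containing the pair $(P,T)=(\emptyset,V)$.
2. While the list is nonempty, remove a pair $(P,T)$ from it and:
   - **2.1.** if $T=\emptyset$, record $P$;
   - **2.2.** otherwise, if some $v\in T$ has fewer than $\beta|T|$ neighbors in $T$, choose one such $v$ and add the pairs $(P\cup\{v\},\,T\cap N(v))$ and $(P,\,T\setminus\{v\})$ to the list;
   - **2.3.** otherwise, run Algorithm 1 on the subgraph induced by $T$ and record the union of its result with $P$.
3. Return the largest recorded set.

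Here $N(v)$ is the neighborhood of $v$.

**Theorem 5** *Let $G$ be any graph satisfying (2) for some $\tau\ge1$, $\theta>0$ and $0\le\rho<\beta$. Algorithm 2 runs in time $n^{O(1+\log n/\log(1/\beta))}$ and approximates maximum clique within*

$$\max\left\{1,\ \sqrt{\frac{2\theta\tau}{\beta-\rho}}\right\}.$$

**PROOF.** In every pair, $P$ is a clique completely joined to $T$. So all recorded sets are cliques. A branch has at most $n$ steps. At most $L=1+\log n/\log(1/\beta)$ of them enlarge $P$, because each such step multiplies $|T|$ by less than $\beta$. Hence there are at most $(n+1)^L$ branches.

Whenever Step 2.3 is reached,

$$\beta|T|^2\le\mathbf 1_T^TA\mathbf 1_T\le\rho|T|^2+\theta|T|,$$

so $|T|\le m:=\theta/(\beta-\rho)$.

Let $Q$ be a maximum clique, and follow the branch that takes $v$ exactly when $v\in Q$. It ends at a pair with $P\subseteq Q\subseteq P\cup T$. Put $K=|Q|-|P|$. If $K=0$ we are done. Otherwise the subgraph induced by $T$ has a clique of size $K$, and its smallest eigenvalue is at least $-\tau$. By Theorem 4, Step 2.3 adds at least

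$$\max\{1,\ K^2/(2\tau m)\}\ge K/\sqrt{2\tau m}$$

vertices to $P$. □

The ratio depends on the two eigenvalues only through their product, which (3) controls in a strongly regular graph.

**Theorem 6** *Consider strongly regular graphs with $n$ vertices and degree $k\ge1$.*

*(a) For fixed $\epsilon,\gamma>0$, maximum clique can be approximated within $k^{1/2+\epsilon}$ in polynomial time if $k\le n^{1-\gamma}$.*

*(b) It can always be approximated within $2\sqrt k$ in time $n^{O(\frac{n}{n-k}\log n)}$. This is $n^{O(\log n)}$ if $k\le(1-\gamma)n$ for a fixed $\gamma>0$.*

**PROOF.** We may assume that the graph is primitive. For $0<\eta<1$ take $\beta=k/n+\eta(1-k/n)$. Since $\rho\le k/n$, we have $\beta-\rho\ge\eta(1-\rho)$. By (3), the ratio in Theorem 5 is at most $\sqrt{2k/\eta}$.

For (b) take $\eta=1/2$, so that $1-\beta=(n-k)/(2n)$.

For (a), the graph has diameter two, so $n\le k^2+1$ and we may assume that $k$ is large. Take $\eta=1/\lfloor k^{2\epsilon}/2\rfloor$. The ratio is then at most $k^{1/2+\epsilon}$. Also $\beta\le n^{-\gamma}+\eta=n^{-\Omega(1)}$, so the running time is polynomial. □

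At the opposite end of the density range no algorithm is needed. The following is a consequence of a Krein condition [6], whose short derivation we include.

**Proposition 7** *In a strongly regular graph with $n\ge256$ and $n-k\le n^{3/4}$, every maximal clique has size at least $\omega(G)/(2\sqrt k)$.*

**PROOF.** Assume that the graph is primitive. Its complement has degree $\bar k=n-k-1$ and eigenvalues $r=\tau-1$ and $-s=-\theta-1$ on $\mathbf 1^\perp$. Here $s\le\bar k$, and $rs\le\bar k$ by (1). Put $\pi=(\bar k-r)/n\le1/4$. The matrix $rI+\pi J-B$ is positive semidefinite, and hence so is its entrywise square

$$(r^2+2r\pi)I+\pi^2J+(1-2\pi)B.$$

Thus $(1-2\pi)s\le r^2+2r\pi$. This gives $s\le2r^2+r$ and then $s^3\le3\bar k^2$. A maximal clique has at least $n/(n-k)$ vertices, while $\omega(G)\le sn/(n-k)$ by (5). The ratio is at most $s\le3^{1/3}\sqrt n\le2\sqrt k$. □

## 5 Hardness of approximation

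We now embed an arbitrary graph in a strongly regular graph so that the added vertices contain only cliques of bounded size.

**Theorem 8** *Fix an integer $d\ge2$. Given a graph $H$ on $m$ vertices, one can construct in deterministic polynomial time a strongly regular graph $G$ containing $H$ as an induced subgraph, such that*

$$\omega(H)\le\omega(G)\le\omega(H)+8d+1 .$$

*Its parameters satisfy $k=O(m^2)$, $n=O(m^{2+1/(d-1)})$ and $k\le n^{1-1/(2d)}$. If $d=2$, then $k\le n^{2/3}$. From any clique $P$ of $G$ one obtains in polynomial time a clique of $H$ of size at least $|P|/(8d+2)$.*

**PROOF.** Put $t=8d+2$. Choose a prime $q\ge2t$ with $m\le q^{d-1}=O(m)$, and let $r=(q^d-1)/(q-1)$. Add isolated vertices to $H$ so that its vertex set $U$ has $r+1$ elements. For distinct $u,v\in U$, let $\sigma_{uv}=0$ if they are adjacent and $\sigma_{uv}=1$ otherwise.

For each $u$ choose nonzero vectors $a_{uv}\in\mathbb F_q^d$, $v\ne u$, one from each of the $r$ one-dimensional subspaces. The graph $G$ has vertex set $U\times\mathbb F_q^d$. The vertices $(u,x)$ and $(v,y)$ are adjacent if

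$$u\ne v\quad\text{and}\quad a_{uv}^Tx+a_{vu}^Ty=\sigma_{uv}. \tag{9}$$

This is a Wallis–Fon-Der-Flaass graph with $n=(r+1)q^d\le q^{2d}$ and $k=rq^{d-1}\le n/q$. These formulas give the stated bounds. For $d=2$ they read $n=q^2(q+2)$ and $k=q(q+1)$, so $k^3\le n^2$.

To check strong regularity, count the common neighbors $(w,z)$ of two vertices $(u,x)$ and $(v,y)$.

- If $u\ne v$, each of the $r-1$ other values of $w$ imposes two independent linear equations on $z$.
- If $u=v$, the two equations are compatible exactly when $a_{uw}^T(x-y)=0$. This holds for $(r-1)/q$ values of $w$, and each gives $q^{d-1}$ solutions.

In both cases there are $(r-1)q^{d-2}$ common neighbors.

The vertices $(u,0)$ induce the padded graph $H$. We will choose the vectors $a_{uv}$ so that the other vertices contain no clique of size $t$. Call a set of $t$ vertices $(u,x_u)$, with distinct $u$ and all $x_u\ne0$, *bad* if

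$$a_{uv}^Tx_u+a_{vu}^Tx_v\in\{0,1\} \tag{10}$$

for all its pairs. Any such clique would be bad.

Choose the systems $(a_{uv})_{v\ne u}$ uniformly at random, independently for different $u$. Fix a candidate set and reveal its vectors pair by pair, first $a_{vu}$ and then $a_{uv}$. Given everything revealed earlier, $a_{uv}$ is uniform on at least $q^d-1-t(q-1)\ge q^d/2$ vectors. At most $2q^{d-1}$ of them satisfy (10), because $x_u\ne0$. So each pair satisfies (10) with conditional probability at most $4/q\le q^{-1/2}$. The expected number of bad sets is at most

$$q^{2dt}\,q^{-t(t-1)/4}=q^{-t/4}<1 .$$

We make the choice deterministic by the method of conditional expectations. There are polynomially many candidate sets, and each involves fewer than $t^2$ vectors. Suppose some vectors have been fixed. For each $u$, any tuple of the remaining vectors $a_{uv}$ is uniform among the tuples of pairwise non-proportional nonzero vectors avoiding the subspaces already used at $u$. Hence each conditional probability can be computed by enumerating at most $q^{dt^2}$ cases. We fix the vectors one at a time, keeping the conditional expectation below one. At the end there is no bad set.

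Every clique $P$ of $G$ now has at least $|P|-t+1$ vertices of the form $(u,0)$. This bounds $\omega(G)$ and gives a clique of $H$ of size at least $\max\{1,|P|-t+1\}\ge|P|/t$. □

**Corollary 9** *Fix $0<\epsilon<1/2$. On strongly regular graphs it is NP-hard to approximate maximum clique within $k^{1/2-\epsilon}$, even if $k\le n^{2/3}$. It is also NP-hard to approximate it within $n^{1/2-\epsilon}$, even if $k\le n^{1-\gamma}$ for a suitable $\gamma=\gamma(\epsilon)>0$.*

**PROOF.** By Theorem 8, a ratio $R$ for $G$ gives the ratio $(8d+2)R$ for $H$. For $d=2$ we have $k^{1/2-\epsilon}=O(m^{1-2\epsilon})$. For $d\ge1+1/\epsilon$ we have $n^{1/2-\epsilon}=O(m^{1-3\epsilon/2})$. In both cases, for large $m$, we would approximate maximum clique in an arbitrary $m$-vertex graph within $m^{1-\epsilon}$. This is NP-hard [27]. □

Thus, unless P = NP, the exponent $1/2$ in Theorem 6(a) is optimal for every $0<\gamma\le1/3$.

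## 6 Hardness of the degenerate case

The graphs of Section 5 have a Delsarte clique only exceptionally, and Proposition 2 would find it in quasi-polynomial time. To hide a regular clique we need density tending to one. We also need a reduction that attains the Delsarte bound exactly.

Let $q$ be a prime power. For a line $\ell$ of the affine plane $\mathbb F_q^2$, define a linear form on $\mathbb F_q^2$ by

$$p_\ell(x)=\begin{cases}x_1+\alpha x_2,&\text{if $\ell$ has slope $\alpha$},\\ x_2,&\text{if $\ell$ is vertical}.\end{cases}$$

For every point $u$ and every line $\ell\ni u$, let $\sigma_{u,\ell}$ be a permutation of $\mathbb F_q$. The vertices of our graph are the pairs $(u,x)\in\mathbb F_q^2\times\mathbb F_q^2$. We say that $(u,x)$ lies *over* $u$, and that its *symbol* on $\ell\ni u$ is $\sigma_{u,\ell}(p_\ell(x))$. Two vertices are adjacent in $G_\sigma$ if they lie over distinct points and have different symbols on the line joining these points.

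**Lemma 10** *For every choice of the permutations, $G_\sigma$ is strongly regular with*

$$n=q^4,\qquad k=(q^2-1)(q^2-q),\qquad\theta=q,\qquad\tau=q^2-q. \tag{11}$$

*Its Delsarte bound is $q^2$, and each of its maximal cliques has at least $q$ vertices.*

**PROOF.** We count in the complement, which has degree $\bar k=(q^2-1)(q+1)$.

Two vertices over the same point $u$ have equal symbols on exactly one line through $u$. So they have $(q^2-2)+(q-1)q=2q^2-q-2$ common neighbors.

Now take vertices over distinct points $u,v$ of a line $\ell$. They have exactly one common neighbor over each of the $q^2-q$ points off $\ell$. If their symbols on $\ell$ agree, they have $2(q-1)+(q-2)q$ more over $\ell$, for a total of $2q^2-q-2$. Otherwise they have $2q$ more, for a total of $q^2+q$.

By (1), the complement has eigenvalues $q^2-q-1$ and $-q-1$ on $\mathbf 1^\perp$. This gives (11), and $1+k/\tau=q^2$. Finally, a maximal clique has at least $n/(\bar k+1)>q-1$ vertices. □

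We use probabilistically checkable proofs with perfect completeness and arbitrarily small amortized free bit complexity [17]; see also [18]. They can be stated as follows.

**Theorem 11 (Håstad)** *For every integer $\kappa\ge1$ there are an integer $f\ge1$ and a polynomial time map from Boolean formulas to lists of tests on Boolean variables, with the following properties. Each test reads a bounded number of variables and accepts at most $2^f$ assignments to them. If the formula is satisfiable, some assignment passes all tests. Otherwise every assignment passes at most a fraction $2^{-\kappa f}$ of the tests.*

As in [12], some of our vertices will represent accepted assignments. A Delsarte clique of $G_\sigma$ must show every symbol exactly once on every line. We therefore let the value of a variable act on the symbols by a permutation. Consistent values then preserve this exact covering, while inconsistent values tend to cause a collision.

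**Theorem 12** *Fix $0<\epsilon<1$. Unless NP = ZPP, no polynomial time algorithm distinguishes between the following two cases for strongly regular graphs with parameters (11), where $q$ is a power of two.*

*(i) The graph has a clique of size $q^2$. Such a clique is regular, and its indicator is a global optimum of (4) for $K=q^2$.*

*(ii) Every clique has at most $q^{1+\epsilon}$ vertices.*

**PROOF.** Choose an integer $\kappa\ge6/\epsilon$ and apply Theorem 11 to a formula. Let $h=2^{f\nu}$ be the least power of $2^f$ exceeding both the number of variables and a sufficiently large constant. Add unused variables so that there are exactly $h$. Put

$$M=h^\kappa,\qquad q=hM,\qquad g=h^4 .$$

These numbers are polynomial in the size of the formula. Below, $o(1)$ refers to $h\to\infty$ with $\kappa$ fixed.

*Step 1: the tests.* Following the sampling idea of [5], form $M$ new tests, each a conjunction of $\nu$ independent random tests from the list. Each new test accepts at most $h$ assignments to its variables. If one accepts none, the formula is unsatisfiable and we reject it. Otherwise index the accepted assignments of each new test by $\mathbb Z_h$, with repetitions if necessary.

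If the formula is satisfiable, some assignment passes all new tests. If it is not, a fixed assignment passes each new test with probability at most $1/M$, independently. So it passes $h$ or more of them with probability at most $\binom MhM^{-h}\le1/h!$. Since $2^h/h!=o(1)$, the following holds with probability $1-o(1)$ in the unsatisfiable case:

**(A)** every assignment passes fewer than $h$ of the new tests.

*Step 2: the graph.* Identify $\mathbb F_q$, as a set, with $\{1,\dots,M\}\times\mathbb Z_h$. The first coordinate of a point $u=(u_1,u_2)$ is then a pair $(T(u),j(u))$, and we call $T(u)$ the *type* of $u$. There are $hq$ points of each type. A non-vertical line contains exactly one point for each pair $(T,j)$.

Fix distinct elements $e_a\in\mathbb F_q$, $a\in\mathbb Z_h$. The vertices $[u,a]=(u,(e_a,0))$ are called *marked*. The vertex $[u,a]$ represents accepted assignment number $a$ of test $T(u)$.

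On a vertical line put $\sigma_{u,\ell}(z)=z+u_2$. For each non-vertical line $\ell$, independently of the other lines, choose uniformly at random:

- a variable $i_\ell$;
- a permutation $\pi_\ell$ of the set of tests that read $i_\ell$;
- independent shifts $c_{\ell,T}\in\mathbb Z_h$, for $1\le T\le M$.

For $u\in\ell$ set

$$\sigma_{u,\ell}(e_a)=\big(T',\ j(u)+a+c_{\ell,T(u)}\big), \tag{12}$$

where $T'=\pi_\ell(T(u))$ if $[u,a]$ gives the variable $i_\ell$ the value 1, and $T'=T(u)$ otherwise. Thus (12) is the symbol of $[u,a]$ on $\ell$. For fixed $u$ and $\ell$ these $h$ values have different second coordinates. Extend them to a permutation $\sigma_{u,\ell}$ uniformly at random, independently for all pairs $(u,\ell)$. Let $G=G_\sigma$.

*Step 3: the satisfiable case.* Take an assignment passing all tests, and let $a_T$ index its restriction to test $T$. Consider the $q^2$ vertices $[u,a_{T(u)}]$.

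On a vertical line their symbols are the distinct values $u_2$. On a non-vertical line $\ell$, all tests reading $i_\ell$ give it the same value. So $T\mapsto T'$ is a permutation of the types. Within one type, the second coordinates in (12) are distinct. Hence these vertices form a clique, and (i) holds for every outcome of the random choices, by Proposition 1 and Lemma 10.

*Step 4: unmarked vertices.* We show that, with probability $1-o(1)$,

**(B)** no clique contains $gq$ unmarked vertices.

Fix a set $X$ of $gq$ unmarked vertices over distinct points. Call $(u,x)\in X$ *free* on a non-vertical line $\ell\ni u$ if $p_\ell(x)$ is none of the $e_a$. This fails for exactly $h$ slopes if $x_2\ne0$, and for no slope if $x_2=0$. Let $m_\ell$ count the vertices of $X$ that are free on $\ell$. The average of $m_\ell$ over the $q^2$ non-vertical lines is at least $g(q-h)/q\ge g/2$.

Condition on all values in (12). The symbols of free vertices are then independent, both within a line and across lines. Each is uniform on a set of $q-h$ symbols. If $j$ distinct symbols have already appeared on a line, the next one repeats one of them with probability at least $(j-h)/q$. So the symbols on $\ell$ are all distinct with probability at most

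$$\exp\big(-(m_\ell-h-1)_+^2/(2q)\big),$$

where $z_+=\max\{z,0\}$. By convexity and $g/2-h-1\ge g/4$, the set $X$ is a clique with probability at most $\exp(-qg^2/32)$. There are at most $\exp(4gq\ln q)$ sets $X$, and $\ln q=(\kappa+1)\ln h$. The union bound proves (B).

*Step 5: marked vertices.* We show that, with probability $1-o(1)$,

**(C)** no clique contains $gq$ marked vertices giving some variable the value 0 together with $gq$ marked vertices giving it the value 1.

Fix the new tests, a variable $i$, and two such sets $X_0$ and $X_1$, lying over $2gq$ distinct points. A random non-vertical line contains a given point with probability $1/q$, and two given points with probability at most $1/q^2$. So the number of vertices of $X_b$ over the line has mean $g$ and variance at most $g$. By Chebyshev's inequality, at least $q^2/2$ non-vertical lines carry at least $g/2$ vertices from each of $X_0$ and $X_1$.

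Let $\ell$ be such a line, and put $z=h^3/4$. The line has $h$ points of each type, so each $X_b$ has at least $2z$ types over it. Choose disjoint sets $\mathcal U_0,\mathcal U_1$ of $z$ types each. For every type in $\mathcal U_b$, choose a representative in $X_b$ over $\ell$. These choices do not depend on the randomness of Step 2.

With probability $1/h$ we have $i_\ell=i$. Given this, $\pi_\ell$ maps some $T_1\in\mathcal U_1$ to some $T_0\in\mathcal U_0$ with probability at least

$$1-(1-z/M)^z\ge z^2/(2M),$$

where we used $z^2\le M$. Take the first such pair. The symbols of its two representatives both have first coordinate $T_0$. Since $T_0\ne T_1$, their shifts are independent, so their second coordinates agree with probability $1/h$. In that event the representatives are non-adjacent.

Thus each of these lines independently produces a non-adjacent pair with probability at least

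$$\frac{z^2}{2Mh^2}=\frac{h^5}{32q}.$$

So $X_0\cup X_1$ is a clique with probability at most $\exp(-h^5q/64)$. There are at most $h\exp(8h^4q\ln q)$ triples $(i,X_0,X_1)$. The union bound proves (C).

*Step 6: the unsatisfiable case.* Suppose that (A), (B) and (C) hold, and take any clique. By (B) it has fewer than $gq$ unmarked vertices. By (C), each variable has a value that is used by fewer than $gq$ of its marked vertices. Delete those vertices, at most $hgq$ in all.

The remaining marked vertices agree with a single assignment, which passes the tests of all their types. By (A) they have fewer than $h$ types, so they lie over fewer than $h^2q$ points. A clique has at most one vertex over each point. Therefore

$$\omega(G)\le(h^4+h^5+h^2)\,q\le h^6q\le q^{1+\epsilon}.$$

An algorithm distinguishing (i) from (ii) would thus let us accept every satisfiable formula with certainty, and reject every unsatisfiable one with probability at least $1/2$. This gives NP $\subseteq$ coRP, and hence NP = ZPP. □

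The theorem also applies to search algorithms, since their output can be checked. Unless NP = ZPP, the promise of a Delsarte clique of size $q^2$ does not let us find a clique of size greater than $q^{1+\epsilon}$ in polynomial time. Every maximal clique already has size at least $q$.

If strong regularity is dropped, the gap becomes larger in terms of the number of vertices.

**Corollary 13** *Fix $0<\epsilon<1/4$. Unless NP = ZPP, no polynomial time algorithm distinguishes $n$-vertex graphs having a regular maximum clique of size at least $n^{1-\epsilon}$ from those with clique number at most $n^{1/2+\epsilon}$.*

**PROOF.** In the preceding construction keep only the $n=hq^2$ marked vertices. The clique of Step 3 survives. It remains regular and maximum, and its size is $q^2\ge n^{1-\epsilon}$. In the unsatisfiable case, the bound of Step 6 gives $\omega\le q^{1+\epsilon}\le n^{1/2+\epsilon}$. □

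## 7 Remarks and conclusions

On strongly regular graphs with $k\le n^{1-\gamma}$, where $0<\gamma\le1/3$, the best exponent of $k$ achievable in polynomial time is exactly $1/2$, unless P = NP. On those with $k\le(1-\gamma)n$, the same exponent separates NP-hardness from quasi-polynomial time. For the trust region technique, Theorem 12 shows that even a relaxation with the exact optimum value and a clique indicator among its global optima can be computationally useless. All lower bounds use unit weights, so they carry over to the maximum weight clique problem. The algorithms are proved only for unit weights.

Three questions remain open.

1. Theorem 6 and Proposition 7 give the ratio $2\sqrt k$ in quasi-polynomial time when $n-k\ge n/(\log n)^{O(1)}$ or $n-k\le n^{3/4}$. We have not obtained this in the intermediate range, nor a polynomial running time at constant density.
2. The reduction in Theorem 12 is randomized. We do not know a deterministic one.
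3. The factor $n^{1/2-\epsilon}$ implied by Corollary 13 is smaller than the factor $n^{1-\epsilon}$ known for general graphs. We do not know whether the presence of a regular maximum clique permits approximation within $n^{1-c}$ for some $c>0$.
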